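# A Short Proof of Parameterized Approximations for Sum of Radii Clustering and Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum of Radii (SoR) is the problem of covering an $n$-point metric space by $k$ balls of least total radius. Chen, Xu, Xu, and Zhang (2024) gave fixed-parameter tractable (fpt) algorithms with ratio $2+\varepsilon$ for SoR, and ratio $3+\varepsilon$ when the centers obey a fairness or matroid constraint. We derive all three results from one five-line recursion, adapted from an algorithm of Grandoni, Gupta, and Yadav for the sum of diameters. The proof consists of one counting argument and one exchange argument. It uses no estimate of the optimal radii, no matching algorithm, and no matroid intersection. It also gives more: a deterministic $(2+\varepsilon)$-approximation for all three problems in time $2^{O(k\log(k/\varepsilon))}n$.

## Introduction

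Center-based clustering describes a dataset by a few representative points, each serving the data around it. In $k$-center, only the largest cluster radius is charged. In Sum of Radii, every radius is charged, so a good solution may contain balls of very different sizes.

Charikar and Panigrahy (2004) obtained the first constant ratio for SoR in polynomial time, and Gibson et al. (2010) obtained a quasi-polynomial approximation scheme by recursive partitioning. Grandoni, Gupta, and Yadav recently found an fpt approximation scheme (2026a) and a polynomial-time one (2026b). Both have long analyses, and in both the exponent of $n$ depends on $\varepsilon$.

Our subject is the fpt framework of Chen et al. (2024), which also handles constraints on the centers. It has three stages.

1. Guess the largest optimal radius exactly and the others approximately.
2. Repeatedly take an uncovered point, guess its optimal ball, and open a ball of twice that radius. This gives ratio $2+\varepsilon$ for SoR.
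3. Move the centers to feasible positions by bipartite matching or matroid intersection. A further analysis gives ratio $3+\varepsilon$.

We choose feasible centers first and read the radii off the data, so there is nothing to estimate and nothing to repair.

### Related Work

Quotas on the number of centers from each demographic group were studied for $k$-center by Kleindessner, Awasthi, and Morgenstern (2019). For SoR, Gadekar (2026) extended the ratio $3+\varepsilon$ under quotas to outliers and general norms, using color coding and a search for dense balls. Under a matroid constraint, Chen et al. (2016) gave a 3-approximation for $k$-center through matroid intersection, and Inamdar and Varadarajan (2020) gave an fpt $(9+\varepsilon)$-approximation for SoR. In general metrics, $3+\varepsilon$ is the best earlier fpt ratio known to us for SoR under either constraint.

The closest technique is the algorithm of Grandoni, Gupta, and Yadav (2026a) for the sum of diameters. They split a set at a threshold distance from an endpoint of its diameter, observing that each optimal cluster rules out only a short interval of thresholds. Our Lemma 1 is a counting version of their observation. Their algorithm yields ratio $2+\varepsilon$ for SoR, also under mergeable constraints. Such constraints restrict each cluster separately, whereas quotas and matroids couple the centers of different clusters.

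We split around an arbitrary feasible center, and we space the thresholds in proportion to its current radius. This accommodates constraints on the centers. It also dispenses with their diameter computations, their $(\min,+)$ convolution of subsolutions, and the rounding of the metric used in their deterministic version.

Our other ingredient is that a maximal independent subset of a cluster can stand in for the whole cluster. This idea comes from summaries for matroid center (Kale 2018; Pietracaprina, Pucci, and Soldà 2020), and Lemma 3 uses the same exchange argument. Both ingredients are proved in full below.

### Problems and Our Contributions

Let $(X,d)$ be a metric space with $n$ points, and let $1\le k\le n$. For $c\in X$ and $r\ge0$, write $B(c,r)=\{x\in X:d(c,x)\le r\}$. A *cover* consists of a center set $C\subseteq X$ and one ball around each center, such that the union of the balls is $X$. Its *cost* is the sum of their radii.

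**Definition 1.** *(Sum of Radii) SoR asks for a cheapest cover with $|C|=k$.*

**Definition 2.** *(Fair Sum of Radii) Given a partition of $X$ into groups $X_1,\dots,X_m$ and integers $0\le k_i\le|X_i|$ with sum $k$, FairSoR asks for a cheapest cover with $|C\cap X_i|=k_i$ for every $i$.*

A *matroid* $(X,\mathcal I)$ is a nonempty family $\mathcal I$ of subsets of $X$, called *independent*, that is closed under taking subsets and permits *augmentation*: whenever $I,J\in\mathcal I$ and $|I|<|J|$, some $t\in J\setminus I$ has $I\cup\{t\}\in\mathcal I$. Its maximal independent sets are its *bases*, and their common size is its *rank*.

**Definition 3.** *(Matroid Sum of Radii) Given a matroid $(X,\mathcal I)$ of rank $k$, MatSoR asks for a cheapest cover with $C\in\mathcal I$ and $|C|=k$.*

In each problem the feasible center sets are the bases of a matroid of rank $k$. For SoR, take $\mathcal I=\{C:|C|\le k\}$. For FairSoR, take $\mathcal I=\{C:|C\cap X_i|\le k_i\text{ for all }i\}$.

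It therefore suffices to find a cheap cover with $C\in\mathcal I$. One scan of $X$ then extends $C$ to a basis, and the added centers receive radius zero.

**Our Results.** We prove the three theorems of Chen et al. (2024) in the stronger form shown in Table 1. We assume $0<\varepsilon\le1/2$, since a larger $\varepsilon$ can be replaced by $1/2$. Arithmetic operations, distance queries, and independence queries have unit cost. For SoR and FairSoR, our independence queries can be answered directly in $O(k^2)$ time, which leaves the bounds unchanged.

| Problem | Chen et al. (2024) | Our results |
|---|---|---|
| SoR | $2+\varepsilon$ in time $f\cdot n^3$ | $2+\varepsilon$ in time $f\cdot n$ |
| FairSoR | $3+\varepsilon$ in time $f\cdot n^3$ | $2+\varepsilon$ in time $f\cdot n$ |
| MatSoR | $3+\varepsilon$ in time $f\cdot n^{O(1)}$ | $2+\varepsilon$ in time $f\cdot n$ |

Table 1: Ratios and running times, where $f=2^{O(k\log(k/\varepsilon))}$.

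## Sum of Radii

This section gives the algorithm and its analysis in terms of $\mathcal I$, so both apply to all three problems. The algorithm keeps a partition $\mathcal P$ of $X$ into nonempty parts. A *transversal* of $\mathcal P$ is a set containing exactly one point of each part. We take an independent transversal as the center set and cover each part by one ball. We then try shrinking each ball, and the points that fall out of it form a new part.

**Algorithm 1: Shrink and split**

**Require:** A metric space $(X,d)$, a matroid $(X,\mathcal I)$ of rank $k$, and $\varepsilon$.
**Ensure:** A cover with an independent center set.

Set $N=\lceil k(2+\varepsilon)/\varepsilon\rceil$, run Search$(\{X\})$, and output the cheapest recorded cover.

Search$(\mathcal P)$:

1. Find an independent transversal $\{c_S:S\in\mathcal P\}$, where $c_S\in S$. If there is none, **return**.
2. Set $r_S=\max_{x\in S}d(c_S,x)$ for each $S\in\mathcal P$, and record the cover $\{B(c_S,r_S):S\in\mathcal P\}$.
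3. **for** each $S\in\mathcal P$ with $r_S>0$ and each $j\in\{0,\dots,N-1\}$ **do**
4. &emsp; $A\leftarrow S\cap B(c_S,\,jr_S/N)$.
5. &emsp; Call Search on $\mathcal P$ with $S$ replaced by the two parts $A$ and $S\setminus A$.

Both new parts are nonempty, because $A$ contains $c_S$ and omits a point of $S$ at distance $r_S$ from $c_S$.

For the analysis, fix an optimal solution with balls $B_i^*=B(c_i^*,r_i^*)$, $1\le i\le k$, and cost $\mathrm{opt}$. Call a partition *intact* if every optimal ball lies within a single part. Let $w(S)$ be the total radius of the optimal balls contained in $S$. For an intact partition $\mathcal P$, we have $\sum_{S\in\mathcal P}w(S)=\mathrm{opt}$.

**Observation 1.** *Every intact partition has an independent transversal.*

*Proof.* Each part meets some optimal ball, so it contains that ball and hence its center. Choose one optimal center from each part. The chosen set is independent, being a subset of the optimal center set. □

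**Lemma 1.** *Suppose that a call on an intact partition has a part $S$ with $r_S>(2+\varepsilon)w(S)$. Then one of its recursive calls is on an intact partition.*

*Proof.* Since $r_S>0$, the algorithm splits $S$ at each of the $N$ thresholds $jr_S/N$. Consider an optimal ball $B_i^*\subseteq S$. By the triangle inequality, the distances from $c_S$ to its points lie in an interval of length at most $2r_i^*$. Only a threshold in this interval can split $B_i^*$. The thresholds are $r_S/N$ apart, so the interval contains at most $2r_i^*N/r_S+1$ of them.

Summing over the optimal balls in $S$, the number of thresholds that split some optimal ball is at most
$$
\frac{2w(S)}{r_S}\,N+k\;<\;\frac{2}{2+\varepsilon}\,N+\frac{\varepsilon}{2+\varepsilon}\,N\;=\;N .
$$
Hence some threshold splits none, and the resulting partition is intact. □

**Lemma 2.** *Algorithm 1 makes at most $2(kN)^k$ calls, each on at most $k+1$ parts. It returns a cover with an independent center set and cost at most $(2+\varepsilon)\,\mathrm{opt}$.*

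*Proof.* Each recursive call adds one part, and a call on $k+1$ parts returns in line 1. The recursion tree thus has depth at most $k$ and at most $kN$ children per node, which gives the first claim.

Every recorded cover has an independent center set, so it remains to exhibit a cheap one. The partition $\{X\}$ is intact. Among the calls on intact partitions, choose one whose partition $\mathcal P$ has the most parts. By Observation 1, this call records a cover. None of its recursive calls is on an intact partition, so Lemma 1 gives $r_S\le(2+\varepsilon)w(S)$ for all $S\in\mathcal P$. The cover therefore costs
$$
\sum_{S\in\mathcal P}r_S\le(2+\varepsilon)\sum_{S\in\mathcal P}w(S)=(2+\varepsilon)\,\mathrm{opt}.\qquad\square
$$

**Theorem 1.** *SoR has a deterministic $(2+\varepsilon)$-approximation algorithm with running time $2^{O(k\log(k/\varepsilon))}n$.*

*Proof.* In line 1, take any point from each part if $|\mathcal P|\le k$, and return otherwise. Forming the partition of a call and computing its radii take $O(n)$ time. Since $kN=O(k^2/\varepsilon)$, the theorem follows from Lemma 2. □

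## Fair and Matroid Sum of Radii

Lemma 2 holds whichever independent transversal is chosen. For the constrained problems, we therefore only have to implement line 1. Exhaustive search suffices once each part has been reduced to at most $k$ candidates.

**Lemma 3.** *For each part $S$ of a partition $\mathcal P$, let $T_S$ be an inclusion-wise maximal independent subset of $S$. If $\mathcal P$ has an independent transversal, then it has one contained in $T=\bigcup_{S\in\mathcal P}T_S$.*

*Proof.* Choose an independent transversal $C$ with $|C\cap T|$ as large as possible. Suppose that its point $c$ in some part $S$ lies outside $T_S$.

Augment $T_S$ from $C$, zero or more times, to obtain an independent set $J$ with
$$
T_S\subseteq J\subseteq T_S\cup C\qquad\text{and}\qquad|J|\ge|C|.
$$
The set $T_S\cup\{c\}$ is dependent by maximality, so $c\notin J$.

Now augment $C\setminus\{c\}$ by an element $t\in J\setminus(C\setminus\{c\})$. Since $t\ne c$, we have $t\in J\setminus C\subseteq T_S$. Thus $(C\setminus\{c\})\cup\{t\}$ is an independent transversal with more points in $T$, a contradiction. □

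**Theorem 2.** *FairSoR and MatSoR have deterministic $(2+\varepsilon)$-approximation algorithms with running time $2^{O(k\log(k/\varepsilon))}n$.*

*Proof.* In line 1, build each $T_S$ by scanning $S$ and keeping every point whose addition preserves independence. Then test every choice of one point from each $T_S$. By Lemma 3, this finds an independent transversal whenever one exists.

There are at most $k+1$ parts and $|T_S|\le k$. Line 1 therefore makes at most $n+k^{k+1}$ independence queries, each on at most $k+1$ points. The remaining work is $O(n)$ per call, as in Theorem 1. Lemma 2 now gives both the ratio and the running time. □

## Conclusion

The fpt guarantees for SoR, FairSoR, and MatSoR follow from two elementary facts. A part that is too expensive can be split without cutting an optimal ball, and $k$ candidates per part suffice to find independent centers. Because the centers are feasible before the radii are measured, the constraints cause no loss in the ratio.

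The argument relies on every center being one of the points to be covered, as it is in Definitions 1–3. It would be interesting to find an equally short proof when facilities and clients are separate sets, or one that reaches a ratio below 2 under a matroid constraint.
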